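# A short proof of the KKT theorem in convex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Guerra-Vazquez and Todorov characterized by Karush-Kuhn-Tucker conditions the weakly and the properly efficient points of vector optimization problems on $\mathbb{R}^n$ with finite convex data and a jointly continuous, compactly indexed system of constraints. This note gives a short proof of their theorem under each of their constraint qualifications: Slater, local Slater, locally Farkas-Minkowski, and extended Kuhn-Tucker with closed active cone. A single lemma, obtained by separating a compact set of affine minorants from a cone, handles both the objectives and the constraints. No subdifferential calculus rule, scalarization theorem or theorem of the alternative is quoted.

## 1 Introduction

This note is concerned with the convex vector semi-infinite optimization (SIO) problem

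$$P:\ \text{"min"}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le 0,\ t\in T.$$

All the functions $f_i,g_t:\mathbb{R}^n\to\mathbb{R}$ are convex, $T$ is a non-empty compact Hausdorff space, and $g_t(x)$ is jointly continuous in $(t,x)$. The *marginal function* $\varphi:=\max_{t\in T}g_t$ is then finite and convex, and the *feasible set* is $X=\{x:\varphi(x)\le0\}$. For $\lambda\in\mathbb{R}^p$, the notation $\lambda\ge0_p$ means that $\lambda$ is non-zero with non-negative components, and $\lambda>0_p$ means that all its components are positive. We put $\lambda^\top f:=\sum_i\lambda_if_i$.

A point $\overline x\in X$ is *weakly efficient*, written $\overline x\in X_{wE}$, when no $x\in X$ satisfies $f_i(x)<f_i(\overline x)$ for all $i$. It is *properly efficient* [3], written $\overline x\in X_{pE}$, when some $\rho>0$ has the following property: whenever $x\in X$ and $f_i(x)<f_i(\overline x)$, there is an index $j$ with

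$$f_i(\overline x)-f_i(x)\le\rho\,\big(f_j(x)-f_j(\overline x)\big).\tag{1}$$

Inequality (1) forces $f_j(x)>f_j(\overline x)$, so $X_{pE}\subset X_{wE}$.

The main result of Goberna, Guerra-Vazquez and Todorov [4, Theorems 27 and 29] describes these two sets by Karush-Kuhn-Tucker (KKT) conditions, provided that a constraint qualification (CQ) holds. Theorem 7 below contains both statements in full. The contribution of this note is the proof.

The proof in [4] draws on:

- two scalarization theorems, one for each kind of efficiency;
- the optimality condition for a convex function on a convex set [10, Theorem 27.4];
- the subdifferential sum rule, and the formula expressing directional derivatives through subgradients;
- the Valadier-Ioffe-Tikhomirov formula for the subdifferential of a supremum [7, Theorem VI.4.4.2];
- a comparison of four tangent cones, and a semi-infinite version of Motzkin's theorem.

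The closest later work we know is that of Goberna and Kanzi [5], who allow more general constraint systems. They treat weak efficiency by directional derivatives and separation, but their passage from Slater-type conditions to multipliers relies on the supremum formula or on [4]. Proper efficiency is not among the solution concepts they study.

None of the listed results is used here. They are all replaced by Lemma 1, whose proof requires only separation and the existence of subgradients. Weak and proper efficiency are handled by the same application of that lemma, and a directional derivative occurs in the argument only because one of the CQs is defined through it.

Several ideas are borrowed. The statement of Lemma 1 is a known consequence of the supremum formula and [10, Theorem 27.4], and is a relative of the convex theorems of the alternative in [2] and [10, Section 21]. Passing to affine minorants and separating in $\mathbb{R}^{n+1}$ is a standard device, found in [10, Section 21] and in linear SIO [6]; the possibility of linearizing the constraints is pointed out in [4]. Implications like those in Proposition 3 appear in [4], [5] and [9]. The auxiliary functions of Section 4 come from the Tchebycheff scalarizations of [1], [8] and [11], and the sufficiency argument there is essentially Geoffrion's [3].

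Section 2 proves the lemma. Section 3 applies it to the constraints and Section 4 to the objectives. Section 5 combines the two applications. Remark 4 and Example 6 are side comments, not needed for the theorem.

## 2 Preliminaries

For $C\subset\mathbb{R}^n$, we write $\operatorname{cl}C$ for the closure, $\operatorname{conv}C$ for the convex hull, and $\operatorname{cone}C$ for the convex cone generated by $C\cup\{0_n\}$. The polar cones of $C$ are $C^+:=\{\xi:\xi^\top x\ge0\ \forall x\in C\}$ and $C^-:=-C^+$. For a convex function $h:\mathbb{R}^n\to\mathbb{R}$, the subdifferential and the directional derivative are

$$\partial h(y):=\{\xi:h(x)\ge h(y)+\xi^\top(x-y)\ \forall x\in\mathbb{R}^n\},\qquad h'(y;d):=\inf_{s>0}\frac{h(y+sd)-h(y)}{s}.$$

The proof of the theorem takes three basic facts for granted.

**(F1)** A convex function $\mathbb{R}^n\to\mathbb{R}$ is continuous and has a subgradient at every point [10, Corollary 10.1.1 and Theorem 23.4].

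**(F2)** The convex hull of a compact subset of $\mathbb{R}^m$ is compact [10, Theorem 17.2].

**(F3)** If a non-empty compact convex set $Q\subset\mathbb{R}^m$ does not meet a closed convex cone $W$, then some $v\in W^+$ satisfies $v^\top q<0$ for all $q\in Q$ [10, Corollary 11.4.2]. When $Q$ is a point, this gives $C^{++}=\operatorname{cl}(\mathbb{R}_+C)$ for every non-empty convex set $C$.

Note also that, for a convex function $h$ with $h(0_n)\le0$, the definition of subdifferential gives

$$\xi^\top x\le h(x)\ \ \forall x\in\mathbb{R}^n\quad\Longleftrightarrow\quad h(0_n)=0\ \text{ and }\ \xi\in\partial h(0_n).\tag{2}$$

**Lemma 1** *Let $K$ be a non-empty compact space. Let $h_k:\mathbb{R}^n\to\mathbb{R}$, $k\in K$, be convex functions with $h_k(0_n)\le0$, such that $k\mapsto h_k(x)$ is continuous for each $x$. Put*

$$h:=\max_{k\in K}h_k,\qquad S:=\bigcup_{k:\,h_k(0_n)=0}\partial h_k(0_n).$$

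*If $h\ge0$ on a convex set $C$ containing $0_n$, then $C^+\cap\operatorname{conv}S\ne\emptyset$.*

**Proof:** Let $M$ be the set of pairs $(\xi,\beta)\in\mathbb{R}^n\times[0,1]$ such that, for some $k\in K$,

$$\xi^\top x-\beta\le h_k(x)\quad\text{for all }x\in\mathbb{R}^n.\tag{3}$$

Testing (3) at the coordinate vectors $\pm e_j$ gives $\pm\xi_j\le1+h(\pm e_j)$. The triples $(k,\xi,\beta)$ in question thus form a closed subset of the product of $K$ with a compact box. Hence their projection $M$ is compact, and so is $\operatorname{conv}M$. By (2), $(\xi,0)\in M$ if and only if $\xi\in S$. In particular $M\neq\emptyset$, because $h(0_n)=0$.

Suppose that $C^+\cap\operatorname{conv}S=\emptyset$. Since $\beta\ge0$ on $M$, the set $\operatorname{conv}M$ then misses $C^+\times\{0\}$. By (F3) there are $d\in C^{++}=\operatorname{cl}(\mathbb{R}_+C)$ and $\tau\in\mathbb{R}$ with

$$\xi^\top d-\tau\beta<0\quad\text{for all }(\xi,\beta)\in M.\tag{4}$$

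As $M$ is compact, (4) survives a small change of $d$, so we may assume $d\in\mathbb{R}_+C$. It also survives any increase of $\tau$. Take $\tau>0$ so large that $y:=d/\tau$ satisfies $y\in C$ and $h(2y)\le1$.

Choose $k$ with $h_k(y)\ge0$. By (F1), $h_k$ has an affine minorant $\ell(x)=\xi^\top x-\beta$ with $\ell(y)=h_k(y)\ge0$. Then

$$0\le-h_k(0_n)\le\beta=\ell(2y)-2\ell(y)\le h(2y)\le1.$$

Thus $(\xi,\beta)\in M$, and (4) gives $\ell(y)<0$, a contradiction. $\square$

Given $\overline x\in X$, let $T(\overline x):=\{t\in T:g_t(\overline x)=0\}$. The set of active subgradients, the *active cone* and the *cone of feasible directions* are, respectively,

$$Z(\overline x):=\bigcup_{t\in T(\overline x)}\partial g_t(\overline x),\qquad A(\overline x):=\operatorname{cone}Z(\overline x),\qquad D(X;\overline x):=\mathbb{R}_+(X-\overline x).$$

Translating the variable and adding constants to the objectives affects none of our statements. So **in all the arguments below we take $\overline x=0_n$ and $f(0_n)=0_p$**, and we write $Z$ and $A$ for $Z(0_n)$ and $A(0_n)$. Then $D(X;0_n)^\pm=X^\pm$. Each $\xi\in Z$ satisfies $\xi^\top x\le\varphi(x)$ for all $x$, whence

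$$A\subset X^-.\tag{5}$$

## 3 Constraint qualifications

A vector $d$ is *attainable* at $\overline x$ when $d=\gamma'(0)$ for some $\mathcal C^1$ curve $\gamma:[0,\delta[\,\to X$ with $\delta>0$ and $\gamma(0)=\overline x$. The four CQs of [4] read as follows.

**Definition 2** *Given $\overline x\in X$, the problem $P$ satisfies:*

- *the Slater CQ (SCQ) if $\varphi(x^0)<0$ for some $x^0$;*
- *the local Slater CQ (LSCQ) at $\overline x$ if some $d$ satisfies $\xi^\top d<0$ for all $\xi\in Z(\overline x)$, which is automatic when $T(\overline x)=\emptyset$;*
- *the locally Farkas-Minkowski CQ (LFMCQ) at $\overline x$ if $A(\overline x)=D(X;\overline x)^-$;*
- *the extended Kuhn-Tucker CQ (EKTCQ) at $\overline x$ if every $d$ with $\varphi'(\overline x;d)\le0$ is attainable at $\overline x$.*

**Proposition 3** *Each of the following conditions implies LFMCQ at $\overline x\in X$:*

*(i) SCQ holds, or LSCQ holds at $\overline x$;*

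*(ii) EKTCQ holds at $\overline x$ and $A(\overline x)$ is closed.*

**Proof:** By (5), it suffices to show that every non-zero $\eta\in X^-$ lies in $A$. The points $x$ with $\eta^\top x>0$ are infeasible. By continuity, $\varphi\ge0$ on the half-space $H:=\{x:\eta^\top x\ge0\}$, and in particular $\varphi(0_n)=0$.

(i) SCQ implies LSCQ, with $d=x^0$, and LSCQ implies $0_n\notin\operatorname{conv}Z$. Apply Lemma 1 to the functions $g_t$ on $H$. Since $H^+=\mathbb{R}_+\eta$, we get $\mu\eta\in\operatorname{conv}Z$ for some $\mu\ge0$. Necessarily $\mu>0$, so $\eta\in A$.

(ii) If $\eta\notin A$, then (F3) gives $d\in A^-$ with $\eta^\top d=1$. An attainable vector is a limit of quotients $\gamma(s)/s$ with $\eta^\top\gamma(s)\le0$, so $d$ is not attainable. By EKTCQ, $c:=\varphi'(0_n;d)>0$. Since $\varphi(sd)\ge cs$ for $s\ge0$, Lemma 1 applies to the functions $g_t(x)-c\,\eta^\top x$ on the ray $\mathbb{R}_+d$, with $S=Z-c\eta$. It gives $\xi\in\operatorname{conv}Z$ with $(\xi-c\eta)^\top d\ge0$. Thus $\xi^\top d\ge c>0$, contradicting $d\in A^-$. $\square$

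**Remark 4** The remaining implications of [4, Theorem 15] can be recovered as well.

First, LSCQ implies SCQ, with no assumption on $T(\overline x)$. Indeed, if SCQ fails, Lemma 1 with $C=\mathbb{R}^n$ gives $0_n\in\operatorname{conv}Z$.

Second, LFMCQ, and hence LSCQ, implies EKTCQ. If $\varphi'(0_n;d)\le0$, then $\xi^\top d\le\varphi'(0_n;d)\le0$ for all $\xi\in Z$, so $d\in A^-=X^{--}=\operatorname{cl}(\mathbb{R}_+X)$. Let $\pi$ be the metric projection onto $X$, which is continuous. For $r>0$, the point of $r^{-1}X$ nearest to $d$ is $u(r):=\pi(rd)/r$. These sets increase to $\mathbb{R}_+X$ as $r\downarrow0$, so $u$ extends continuously by $u(0):=d$. The curve $\gamma(s):=\int_s^{2s}u(r)\,dr$ is therefore $\mathcal C^1$, with $\gamma(0)=0_n$ and $\gamma'(0)=d$. It stays in $X$, since $\gamma(s)$ is the average of the points $(s/r)\pi(rd)\in X$ over $r\in[s,2s]$.

## 4 Cone conditions

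The next statement is [4, Theorem 25]. Lemma 1 produces the weights and the subgradient together, for both kinds of efficiency.

**Proposition 5** *Let $\overline x\in X$. Then $\overline x\in X_{wE}$ (respectively, $\overline x\in X_{pE}$) if and only if*

$$\partial(\lambda^\top f)(\overline x)\cap D(X;\overline x)^+\ne\emptyset\tag{6}$$

*for some $\lambda\ge0_p$ (respectively, $\lambda>0_p$).*

**Proof:** Put $m(x):=\max_if_i(x)$, so that weak efficiency means $m\ge0$ on $X$. If $0_n$ is properly efficient, then in addition $f_i\ge-\rho m$ on $X$ for every $i$. This is trivial where $f_i\ge0$ and follows from (1) elsewhere. Hence

$$m+\varepsilon\sum_{i=1}^pf_i\ge0\quad\text{on }X,$$

with $\varepsilon:=0$ in the weak case and $\varepsilon:=1/(p\rho)$ in the proper case. The left-hand side is the maximum of the convex functions $h_j:=f_j+\varepsilon\sum_if_i$, $j=1,\dots,p$. By Lemma 1, some $\xi\in X^+$ is a convex combination of subgradients of the $h_j$ at $0_n$. Combining the corresponding subgradient inequalities, we obtain weights $\mu_j\ge0$ with sum $1$ such that

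$$\xi^\top x\le\sum_{j=1}^p\mu_jh_j(x)=\sum_{i=1}^p(\mu_i+\varepsilon)f_i(x)\quad\text{for all }x\in\mathbb{R}^n.$$

This is (6) with $\lambda_i:=\mu_i+\varepsilon$.

Conversely, let (6) hold with $\lambda\ge0_p$, scaled so that $\sum_i\lambda_i=1$. Then $m\ge\lambda^\top f\ge0$ on $X$, so $0_n\in X_{wE}$. Moreover, on $X$ we have $0\le\lambda^\top f\le\lambda_if_i+m$ for every $i$. If $\lambda>0_p$, this gives (1) with $\rho:=1/\min_i\lambda_i$ and any $j$ such that $f_j(x)=m(x)$. $\square$

We do not reprove the cone test for efficient (Pareto optimal) points in [4, Theorem 22(i)]. It plays no role in the KKT theorem, and its necessity part fails as stated in the preprint. That part asserts that, at an efficient point $\overline x$ with $0_n\notin\bigcup_i\partial f_i(\overline x)$, every feasible direction $d$ with $f_i'(\overline x;d)\le0$ for all $i$ has $f_i'(\overline x;d)=0$ for all $i$.

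**Example 6** Let $f(x)=(x_1,\ x_1^2+x_2)$ and $g_t(x)=-x_2-t$, $t\in[0,1]$, so that $X=\mathbb{R}\times\mathbb{R}_+$. The origin is efficient, being the only minimizer of $f_2$ on $X$, and neither objective has zero gradient there. Yet the feasible direction $d=(-1,0)$ has $f_1'(0_2;d)=-1$ and $f_2'(0_2;d)=0$.

## 5 KKT conditions

**Theorem 7** *Let $\overline x\in X$, and consider the condition*

$$\text{(KKT)}\qquad\partial(\lambda^\top f)(\overline x)\cap(-A(\overline x))\ne\emptyset.$$

*(i) If (KKT) holds for some $\lambda\ge0_p$ (respectively, $\lambda>0_p$), then $\overline x\in X_{wE}$ (respectively, $\overline x\in X_{pE}$).*

*(ii) Assume one of the following: SCQ; LSCQ at $\overline x$; LFMCQ at $\overline x$; or EKTCQ at $\overline x$ with $A(\overline x)$ closed. If $\overline x\in X_{wE}$ (respectively, $\overline x\in X_{pE}$), then (KKT) holds for some $\lambda\ge0_p$ (respectively, $\lambda>0_p$).*

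*(iii) If $0_n\notin\operatorname{conv}\big(\bigcup_{i=1}^p\partial f_i(\overline x)\big)$ and $\lambda\ge0_p$, then the intersection in (KKT) does not contain $0_n$. In particular, it differs from $\{0_n\}$.*

**Proof:** (i) By (5), $-A\subset X^+$. So (KKT) implies (6), and Proposition 5 applies.

(ii) By Proposition 3, LFMCQ holds in all four cases, that is, $-A=X^+$. So (KKT) coincides with (6), and Proposition 5 applies again.

(iii) If $0_n\in\partial(\lambda^\top f)(0_n)$, then $\lambda^\top f\ge0$ on $\mathbb{R}^n$, and hence $\max_if_i\ge0$ on $\mathbb{R}^n$. Lemma 1 with $C=\mathbb{R}^n$ gives $0_n\in\operatorname{conv}\big(\bigcup_i\partial f_i(0_n)\big)$, contrary to the assumption. $\square$

Theorem 27 of [4] consists of (i), the LFMCQ case of (ii), and the last assertion of (iii). Theorem 29 of [4] is the weak efficiency part of (ii) under LSCQ, or under EKTCQ with closed active cone. Its further hypothesis $0_n\notin\operatorname{conv}\big(\bigcup_i\partial f_i(\overline x)\big)$ is not needed.
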